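\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\pa}[1]{\left( #1 \right)}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bg}{\bar\gamma}

\begin{document}
\title{A Little More Food can Collapse Consumption \\ in Foraging Networks with a Small Finder's Share}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vacus and Korman showed that in a small, well-mixed group of producers and scroungers, more food can mean less consumption at equilibrium. We determine how large this loss can be when their game is played on a network, where animals scrounge only from their neighbors. The answer is governed by the finder's share $s$. For every $0<s<1/2$, we construct networks in which an arbitrarily small increase in a scarce, easily accessible food lowers the average consumption from nearly $1-s$ to nearly $s$, although the equilibrium is unique both before and after. This is almost the worst possible: on no network, and for no choice of Nash equilibria, does extra food divide the average consumption by more than $(1-s)/s+5\sqrt{s}$. Our construction also makes consumption approximate any prescribed values in $[s,1-s]$ at any finite set of sufficiently small positive abundances. It uses very large networks, but two species that scrounge from each other already give the right order of magnitude. With $n\geq 30$ animals and $s\leq 1/10$, tripling the accessible food can divide their average consumption by more than $\min\{n,1/s\}/28$, and no network exceeds $\min\{n,1/s\}$. Losses of this size are always unequal, since some animal keeps at least a third of its expected intake.
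\end{abstract}

\subsection*{}

\noindent Braess's paradox says that a new road can slow down every driver \cite{braess}. The original four-vertex example shows that this is possible, but it does not show how much is at stake. That question was answered by Roughgarden, who proved that in networks with $n$ vertices and one origin--destination pair, the worst possible slowdown is a factor of $\lfloor n/2\rfloor$ \cite{roughgarden}. We ask the same question about a recent paradox in social foraging.

In a {\em Producer-Scrounger (PS)} game, each animal either searches intensively for food or watches for the discoveries of others \cite{vickery,giraldeau}. Vacus and Korman \cite{VK} introduced a PS game with two kinds of food, one of which is accessible to everyone. They found that making this food more abundant can attract so many animals to scrounging that consumption falls, and they called this the {\em Reverse-Correlation} phenomenon. They prove that it occurs for three animals when the finder's share $s$ is below $1/2$, and they observe it in simulations with four. For two animals, they exhibit a downward jump, by a factor of $2/(1+s)\leq 2$. They also show that the phenomenon disappears if producers do not eat any of the food they drop.

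These results concern well-mixed groups, in which everybody can scrounge from everybody. Real groups often have more structure. Bats maintain lasting producer--scrounger relationships with particular partners \cite{harten}, and birds often steal from other species \cite{brockmann}. Existing models account for differences in rank or body size \cite{barta,phillips}, and place food stealing \cite{hadji} or the provision of public goods \cite{bramoulle} on a network. To our knowledge, the severity of the Reverse-Correlation phenomenon in structured groups has not been studied.

This paper keeps the identical animals, the two kinds of food and the sharing rule of \cite{VK}, and varies only who can scrounge from whom. We find that this alone makes the loss unbounded as the finder's share decreases, and we determine the worst case up to an additive error that vanishes with $s$.

\subsection*{Results}

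We describe the results here. The formal statements and complete proofs appear in the Supplementary Information (SI).

\paragraph{The Foraging game on a network.}
The $n$ animals are the vertices of an undirected graph, and $u\sim v$ means that $u$ and $v$ are neighbors. Animal $v$ chooses to be a producer ($x_v=1$) or a scrounger ($x_v=0$), and finds $\gamma+x_v$ calories. Here $\gamma\geq 0$ is the abundance of low-hanging fruit, which everyone can reach, and the extra unit is high-hanging fruit. The animal eats a fraction $s\in[0,1)$ of its find and drops the rest. What it drops is divided equally among itself and its scrounging neighbors. If $d_v$ denotes the number of these neighbors, the payoff of $v$ is
\begin{equation}\label{eq:payoff}
\pi_v=(\gamma+x_v)\pa{s+\frac{1-s}{1+d_v}}+(1-x_v)(1-s)\sum_{u\sim v}\frac{\gamma+x_u}{1+d_u}.
\end{equation}
On the complete graph, this is exactly the Foraging game of \cite{VK}. No food is wasted, so the average payoff equals $\gamma$ plus the fraction of producers. If strategies are held fixed, every payoff increases with $\gamma$.

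\paragraph{Two species.}
Suppose that two thirds of the animals belong to one species and one third to another, and that animals scrounge only from the other species. For $n\geq 30$ and $s\leq 1/10$, we identify an abundance $\bg$ such that the average payoff exceeds $2/5$ in every equilibrium at $\bg/3$, and is below $3s+8/n$ in every equilibrium at $\bg$ (Theorem~\ref{thm:species}). In the equilibrium where conspecifics behave alike, the average payoff declines throughout $[\bg/3,\bg]$. For example, with $n=300$ and $s=0.01$, tripling the low-hanging fruit takes it from more than $0.45$ to less than $0.041$.

The reason is that the smaller species always scrounges. Each producer of the larger species therefore gives up almost all the fruit it drops, and has little to lose by scrounging too. A modest supply of low-hanging fruit, dropped by the smaller species, is enough to make it switch. The resulting loss has order $\min\{n,1/s\}$, which no network can exceed (Theorem~\ref{thm:upper}).

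\paragraph{Chains of scroungers.}
Our main construction shows that the change in abundance can be as small as we like. Fix $0<s<1/2$. For any finite list of sufficiently small positive abundances and any list of targets in $[s,1-s]$, there is a connected network whose average payoff at each abundance is close to the corresponding target (Theorem~\ref{thm:chains} and Corollary~\ref{cor:small}). At each of these abundances, the equilibrium is unique and is reached by eliminating strictly dominated strategies. In particular, consumption can swing between nearly $1-s$ and nearly $s$ any number of times within an arbitrarily short interval of small abundances.

The network consists of layers. When one layer produces, the next scrounges from it, and when one layer scrounges, the next has to produce. A producer drops $1-s$ calories of high-hanging fruit, and about $s$ calories suffice to persuade a well-connected animal to scrounge. Each layer can therefore control a layer nearly $(1-s)/s$ times its size, and a switch in a tiny first layer spreads to nearly the whole population. The difficulty is that edges are undirected, so a large layer could just as well control the small one before it. We prevent this by adding a small clique of permanent scroungers, which takes the food that would otherwise flow backwards.

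The same networks work when producers eat none of the food they drop. For that variant, \cite{VK} rules out the Reverse-Correlation phenomenon in well-mixed groups, because a producer's payoff does not depend on what the others do. That necessary condition therefore does not extend to the average payoff on networks.

\paragraph{The worst case.}
For $0<s<1$, let $R(s)$ be the supremum of the factor by which an increase in $\gamma$ divides the average payoff, over all networks and all pairs of abundances at which the equilibrium is unique. We prove that
\begin{equation}\label{eq:main}
\frac{1-s}{s}\;\leq\; R(s)\;\leq\;\frac{1-s}{s}+\min\{1,5\sqrt{s}\}.
\end{equation}
For instance, a finder's share of $10\%$ gives a worst-case factor between $9$ and $10$. The upper bound holds for arbitrary pure or mixed equilibria, whether or not they are unique (Theorem~\ref{thm:upper}).

\paragraph{A necessary condition.}
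A large loss cannot be shared by everyone. On every network, and for any equilibria before and after an increase in $\gamma$, some animal retains at least a third of its expected payoff (Theorem~\ref{thm:third}). Hence the average can fall by a factor above $3$ only if payoffs are unequal. In the two-species equilibrium where conspecifics behave alike, the whole loss falls on the smaller species.

\subsection*{Discussion}

The finder's share gives every animal a guaranteed income of $s(1+\gamma)$, since it can always choose to produce. Our results show that when $s<1/2$ and low-hanging fruit is scarce, this is essentially the only protection that holds across all social structures. A group in which a fraction of nearly $1-s$ of the animals produce can be pushed down to the guarantee by an imperceptible enrichment. Without information about who scrounges from whom, even the direction of the response cannot be predicted.

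Harmful improvements are known in other models. Grossman and Mendoza \cite{grossman} show that anticipated abundance can intensify appropriation enough to lower utility. Apt, Markakis and Simon \cite{apt} find paradoxes in network games with product choice, and Raskin and Nikitenkov \cite{raskin} use cascades to make the losses in such games arbitrarily large. Taitler and Ben-Porat \cite{taitler} show that arbitrarily weak automation can eliminate all effort in a team with complementary contributions, and that automation can cause an unbounded loss to its manager. The use of players as logic gates is standard in the theory of graphical games \cite{dgp}, and the alternating response of our layers resembles that of trophic levels to enrichment \cite{oksanen}. What distinguishes the present setting is that there are no edge weights, directions or individual parameters to design. All animals have the same payoff rule, and only the undirected graph is chosen.

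These are worst-case results. The layered networks are very large, and we do not suggest that they occur in nature. We have not determined the exact value of $R(s)$ within the window of Eq.~\eqref{eq:main}. We also do not know the best constant in Theorem~\ref{thm:third}. It lies between $1/3$ and $1/2$, where the upper limit comes from the two-animal example of \cite{VK} with $s=0$.

\subsection*{Methods}

A {\em network} is a finite simple undirected graph. A {\em profile} $p$ assigns to each animal $v$ a probability $p_v$ of producing, and animals randomize independently. An {\em equilibrium} is a Nash equilibrium, that is, a profile in which no animal can raise its expected payoff by changing its own strategy. The {\em average payoff} of $p$ is
\[
\frac1n\sum_v\bbE(\pi_v)=\gamma+\frac1n\sum_v p_v .
\]
When the equilibrium is unique, we write $\pi_\star(\gamma)$ for its average payoff. Throughout, $1/s$ is read as $+\infty$ when $s=0$.

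The game is {\em dominance solvable} if iterated elimination of strictly dominated strategies leaves a single pure profile. That profile is then the only equilibrium, and it is strict. Strict equilibria are the evolutionarily stable outcomes of games whose players occupy distinct roles \cite{selten}, so they are the natural counterpart on networks of the Evolutionarily Stable Strategy (ESS) used in \cite{VK}. None of our results relies on simulations.

\clearpage
\centerline{\huge Supplementary Information}
\vspace{30pt}

\section{Equilibrium conditions}

Set $\tau=s/(1-s)$. For $u\sim v$, let $d_u^v$ be the number of scroungers among the neighbors of $u$ other than $v$. Define
\[
o_v=\frac{1}{1+d_v},\qquad y_v=\sum_{u\sim v}\frac{\gamma+x_u}{2+d_u^v}.
\]
Neither quantity depends on $x_v$. By Eq.~\eqref{eq:payoff}, animal $v$ earns $(1-s)(1+\gamma)(\tau+o_v)$ by producing, and $(1-s)\pa{\gamma(\tau+o_v)+y_v}$ by scrounging. The difference between the two, divided by $1-s$, is the {\em advantage of producing}
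\begin{equation}\label{eq:advantage}
\Delta_v=\tau+o_v-y_v .
\end{equation}
A profile $p$ is an equilibrium if and only if $\bbE(\Delta_v)\geq0$ whenever $p_v>0$, and $\bbE(\Delta_v)\leq 0$ whenever $p_v<1$. Given a profile, we write
\[
f_v=\gamma+p_v,\qquad w_v=\frac{1}{2+\bbE(d_v)},\qquad \sigma_{uv}=\bbE\pa{\frac{1}{2+d_u^v}} .
\]

\begin{lemma}\label{lem:conditions}
Let $p$ be an equilibrium.
\begin{itemize}
\item[(a)] We have $w_u\leq\bbE(o_u)\leq 2w_u$, and $\sigma_{uv}\geq w_u$ for $u\sim v$. Moreover, $\bbE(o_u)+\sum_{v\sim u}(1-p_v)\sigma_{uv}=1$.
\item[(b)] If $p_v>0$, then $\sum_{u\sim v}f_uw_u\leq\tau+2w_v$ and $\bbE(\pi_v)\leq(1-s)(1+\gamma)(\tau+2w_v)$.
\item[(c)] If $p_v<1$, then $\sum_{u\sim v}f_u\sigma_{uv}\geq\tau+w_v$.
\item[(d)] For every $v$, $\bbE(\pi_v)\geq(1-s)(1+\gamma)\pa{\tau+\frac{1}{1+\deg v}}$.
\end{itemize}
\end{lemma}
\begin{proof}
The inequalities in (a) follow from Claim~\ref{claim:bernoulli} below and from $d_u^v\leq d_u$. For the identity, take expectations in
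\[
\frac{1}{1+d_u}+\sum_{v\sim u}\frac{1-x_v}{2+d_u^v}=1,
\]
using that $x_v$ is independent of $d_u^v$. Since $x_u$ is also independent of $d_u^v$, we have $\bbE(y_v)=\sum_{u\sim v}f_u\sigma_{uv}$. Statements (b) and (c) now follow from (a) and the sign of $\bbE(\Delta_v)$, noting that an animal with $p_v>0$ earns the expected payoff of producing. Finally, (d) holds because $v$ can always produce, and $d_v\leq\deg v$.
\end{proof}

\subsection{Technical Claim}

\begin{claim}\label{claim:bernoulli}
Let $X$ be a sum of independent Bernoulli variables, with $\bbE(X)=\mu$. Then
\[
\frac{1}{1+\mu}\leq\bbE\pa{\frac1{1+X}}\leq\frac{2}{2+\mu}
\qquad\text{and}\qquad
\frac{1}{2+\mu}\leq\bbE\pa{\frac1{2+X}}\leq\frac{1}{1+\mu}.
\]
\end{claim}
\begin{proof}
The lower bounds are Jensen's inequality. For the upper bounds we may assume that $\mu>0$. For $z\in[0,1]$, independence gives $\bbE(z^X)\leq e^{-\mu(1-z)}$. Therefore
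\[
\bbE\pa{\frac1{1+X}}=\int_0^1\bbE(z^X)\,dz\leq\frac{1-e^{-\mu}}{\mu}\leq\frac{2}{2+\mu},
\]
where the last inequality is a rearrangement of $\tanh(\mu/2)\leq\mu/2$. Similarly, since $z\leq e^{-(1-z)}$,
\[
\bbE\pa{\frac1{2+X}}=\int_0^1z\,\bbE(z^X)\,dz\leq\int_0^1e^{-(1+\mu)(1-z)}\,dz\leq\frac1{1+\mu}.\qedhere
\]
\end{proof}

\section{Analysis of the two-species network}

\begin{theorem}\label{thm:species}
Let $n\geq30$ and $0\leq s\leq1/10$. Consider the complete bipartite network whose parts $A$ and $B$ have sizes $a=n-b$ and $b=\lfloor n/3\rfloor$, and set
\[
\bg=\frac{a+1}{b}\pa{\tau+\frac{1}{b+1}}.
\]
\begin{itemize}
\item Every equilibrium at $\gamma=\bg/3$ has average payoff above $2/5$, and every equilibrium at $\gamma=\bg$ has average payoff below $3s+8/n$. The ratio of the two exceeds $\min\{n,1/s\}/28$.
\item For every $\gamma\in[\bg/3,\bg]$, there is exactly one equilibrium in which animals in the same part use the same strategy. Its average payoff is strictly decreasing in $\gamma$ on this interval.
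\end{itemize}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:species}}

We have $b\geq10$ and $2b\leq a\leq2b+2$, so $(a+1)/b\leq2.3$. Also $1/(b+1)<3/n$ and $\tau\leq10s/9$. Hence
\begin{equation}\label{eq:gammabar}
\bg<2.3\pa{\frac{10s}{9}+\frac3n}\leq\min\left\{3s+\frac7n,\ \frac12\right\}.
\end{equation}

\begin{claim}\label{claim:dominant}
If $\gamma\geq\bg/3$, then scrounging is strictly dominant for every animal in $B$.
\end{claim}
\begin{proof}
Let $v\in B$, and let $t$ be the number of scroungers in $A$. Since $2+d_u^v\leq b+1$ for $u\in A$,
\[
y_v\geq\frac{a-t+\gamma a}{b+1},\qquad\text{while}\qquad
o_v=\frac1{a+1}+\frac{a-t}{(1+t)(a+1)}\leq\frac1{a+1}+\frac{a-t}{b+1}.
\]
Thus $\Delta_v\leq\tau+\frac1{a+1}-\frac{\gamma a}{b+1}$. This is negative, because $a(a+1)\geq 2b(2b+1)\geq3b(b+1)$ implies
\[
\frac{\gamma a}{b+1}\geq\frac{a(a+1)}{3b(b+1)}\pa{\tau+\frac1{b+1}}>\tau+\frac1{a+1}.\qedhere
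\]
\end{proof}

Fix $\gamma\in[\bg/3,\bg]$. By Claim~\ref{claim:dominant}, all of $B$ scrounges in every equilibrium. For $v\in A$, let $T_v$ be the number of scroungers in $A\setminus\{v\}$. Then
\begin{equation}\label{eq:reduced}
\Delta_v=\tau+\frac1{b+1}-\frac{\gamma b}{2+T_v}=b\pa{\frac{\bg}{a+1}-\frac{\gamma}{2+T_v}}.
\end{equation}

\begin{claim}\label{claim:count}
In every equilibrium, the expected number $m$ of scroungers in $A$ satisfies
\[
(a+1)\gamma/\bg-2\leq m\leq(a+1)\gamma/\bg .
\]
\end{claim}
\begin{proof}
The upper bound is trivial if $m=0$. Otherwise some $v\in A$ has $p_v<1$, and Eq.~\eqref{eq:reduced} and Claim~\ref{claim:bernoulli} give
\[
\frac{\bg}{(a+1)\gamma}\leq\bbE\pa{\frac1{2+T_v}}\leq\frac1{1+\bbE(T_v)}\leq\frac1m .
\]
The lower bound is trivial if $m=a$. Otherwise some $v\in A$ has $p_v>0$, and in the same way
\[
\frac{\bg}{(a+1)\gamma}\geq\bbE\pa{\frac1{2+T_v}}\geq\frac1{2+m}.\qedhere
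\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:species}]
The average payoff is $\gamma+(a-m)/n$. At $\gamma=\bg/3$, Claim~\ref{claim:count} shows that it is at least
\[
\frac{2a-1}{3n}\geq\frac49-\frac1{90}>\frac25 .
\]
At $\gamma=\bg$, it is at most $\bg+1/n<3s+8/n$, by Claim~\ref{claim:count} and Eq.~\eqref{eq:gammabar}. Since $3s+8/n\leq11/\min\{n,1/s\}$, the first item follows.

For the second item, suppose that every member of $A$ scrounges with probability $q$, and let $\psi(q)=\bbE(1/(2+T_v))$. The function $\psi$ is continuous and strictly decreasing, from $\psi(0)=1/2$ to $\psi(1)=1/(a+1)$. Since $3/(a+1)<1/2$, there is exactly one $q=q(\gamma)\in(0,1]$ such that
\begin{equation}\label{eq:indifference}
\gamma\,\psi(q)=\frac{\bg}{a+1},
\end{equation}
and $q(\gamma)$ is increasing. By Eq.~\eqref{eq:reduced}, scrounging is strictly better when the common scrounging probability is below $q(\gamma)$, and strictly worse when it is above. So $q(\gamma)$ gives the only equilibrium of the required form. (These sign conditions are the criterion of \cite[Lemma~1]{VK}, so it is also the unique ESS of the game that remains among the members of $A$.)

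Let $X$ be the number of scroungers in $A$. Then
\[
aq\,\psi(q)=\sum_{v\in A}\bbE\pa{\frac{1-x_v}{2+T_v}}=\bbE\pa{\frac{X}{1+X}},
\]
which increases with $q$. By Eq.~\eqref{eq:indifference}, it follows that $aq(\gamma)/\gamma$ increases with $\gamma$. At $\gamma=\bg/3$, Claim~\ref{claim:count} and Eq.~\eqref{eq:gammabar} give
\[
\frac{aq(\gamma)}{\gamma}\geq\frac{a-5}{\bg}>2(a-5)\geq\frac{4n}{3}-10\geq n .
\]
Thus $aq(\gamma)/\gamma-n$ is positive and increasing on $[\bg/3,\bg]$. The total payoff, which equals $a-\gamma\pa{aq(\gamma)/\gamma-n}$, is therefore strictly decreasing.
\end{proof}

In this equilibrium, each member of $A$ earns the producer's payoff $(1+\gamma)\pa{s+\frac{1-s}{b+1}}$, which increases with $\gamma$. The entire loss is therefore borne by $B$.

\section{Analysis of chains of scroungers}

In the {\em modified game}, the food dropped by a producer is divided among its scrounging neighbors only, and is lost if there are none. The food dropped by a scrounger is divided as before. A producer then earns $s(1+\gamma)$ whatever the others do.

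\begin{theorem}\label{thm:chains}
Let $0<s<1/2$ and $0<\gamma_1<\dots<\gamma_k$. Suppose that $\ell=\gamma_k-\gamma_1$ satisfies $\ell<1-\tau$, and set
\[
\xi=\frac{\tau}{1-\ell+\tau}=\frac{s}{1-(1-s)\ell}<\frac12 .
\]
For every $t_1,\dots,t_k\in[\xi,1-\xi]$ and every $\epsilon>0$, there is a connected network such that, for every $i$, the Foraging game with $\gamma=\gamma_i$ is dominance solvable and
\[
|\pi_\star(\gamma_i)-(\gamma_i+t_i)|<\epsilon .
\]
The same holds for the modified game, on the same network.
\end{theorem}

When $\gamma_k$ tends to $0$, so do $\ell$ and all the $\gamma_i$, and $\xi$ tends to $s$. This gives the following.

\begin{corollary}\label{cor:small}
For every $0<s<1/2$ and $\epsilon>0$, there is $\delta>0$ with the following property. For all $0<\gamma_1<\dots<\gamma_k\leq\delta$ and all $t_1,\dots,t_k\in[s,1-s]$, there is a connected network on which the game is dominance solvable at every $\gamma_i$, with $|\pi_\star(\gamma_i)-t_i|<\epsilon$.
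\end{corollary}

\subsection{Proof of Theorem~\ref{thm:chains}}

We first describe an idealized device in which influence travels in one direction only, and then show that an undirected network can imitate it.

A {\em link} is a pair $(\eta,\rho)$ of positive rationals, and a {\em chain} is a finite sequence of links $(\eta_1,\rho_1),\dots,(\eta_L,\rho_L)$. Given $\gamma$, the {\em signals} of the chain are $z_0=1$ and, for $1\leq j\leq L$,
\begin{equation}\label{eq:signal}
z_j=\begin{cases}
1&\text{if }\gamma+z_{j-1}<\tau\eta_j,\\
0&\text{if }\gamma+z_{j-1}>\tau(\eta_j+\rho_j).
\end{cases}
\end{equation}
The chain is {\em decisive} at $\gamma$ if one of the two cases applies at every step. Its {\em weights} are $m_0=1$ and $m_j=\rho_1\cdots\rho_j$, and its {\em value} at $\gamma$ is $\sum_jm_jz_j/\sum_jm_j$.

\begin{lemma}\label{lem:realize}
Consider finitely many chains, each decisive at $\gamma_1,\dots,\gamma_k$, and let $\epsilon>0$. There is a connected network such that, for every $i$, both the Foraging game and the modified game are dominance solvable at $\gamma_i$, no food is lost at equilibrium, and the fraction of producers is within $\epsilon$ of the mean value of the chains at $\gamma_i$.
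\end{lemma}
\begin{proof}
For a chain of length $L$, put $\eta_{L+1}=1$. Let $L^*$ be the greatest length of a chain. We choose three integers, in the following order.
\begin{itemize}
\item The integer $g$ is a large multiple of the denominators of all the $\eta_j$ and $\rho_j$.
\item The integer $h\geq g^{L^*+2}$ is a common multiple of all the numbers $\eta_jg^j$.
\item The integer $N$ is large, and is such that all the layers and blocks below have integer sizes and all the partitions below exist.
\end{itemize}

\paragraph{The network.}
Start with a clique $K$ of $h$ animals, called {\em hubs}. For each chain, add $N$ animals, divided into layers $V_0,\dots,V_L$ whose sizes are proportional to $m_0,\dots,m_L$. There are two further kinds of edges.
\begin{itemize}
\item For $1\leq j\leq L$, partition $V_{j-1}$ into blocks of size $g^j$, and $V_j$ into blocks of size $\rho_jg^j$. The two partitions have equally many blocks. Pair the blocks, and join each pair completely.
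\item For $0\leq j\leq L$, partition $K$ into blocks of size $\eta_{j+1}g^{j+1}$, and $V_j$ into equally many blocks of equal size. Again pair the blocks, and join each pair completely.
\end{itemize}
Thus an animal in $V_j$ has
\[
g^j\text{ neighbors in }V_{j-1},\qquad \rho_{j+1}g^{j+1}\text{ neighbors in }V_{j+1},\qquad \eta_{j+1}g^{j+1}\text{ neighbors in }K,
\]
where the first is absent for $j=0$ and the second for $j=L$. The network is connected through $K$.

Fix $\gamma\in\{\gamma_1,\dots,\gamma_k\}$. We eliminate strategies, first for the hubs and then layer by layer. To estimate $y_v$, we use only that the denominator of the term of $u$ lies between $1+d_u^v$ and $1+\deg u$.

\paragraph{The hubs scrounge.}
The number of neighbors that a hub $v$ has in the layer $V_0$ of any one chain is proportional to $N$, and the degrees of these neighbors do not depend on $N$. Each such neighbor $u$ contributes at least $\gamma_1/(1+\deg u)>0$ to $y_v$, whatever anyone does. For $N$ large, we get $y_v>\tau+1\geq\tau+o_v$. So scrounging is strictly dominant for the hubs.

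\paragraph{Layer $j$ plays $z_j$.}
Let $v\in V_j$. Assume that the hubs scrounge and, if $j\geq1$, that all of $V_{j-1}$ plays $z_{j-1}$. The remaining animals may do anything. In what follows, the constants in $O(1/g)$ depend only on the chains and on $\gamma_k$.
\begin{itemize}
\item Since $v$ is adjacent to $\eta_{j+1}g^{j+1}$ hubs, $o_v=O(1/g)$.
\item Every hub has $h-1$ scrounging neighbors in $K$. So the hubs contribute at most $\eta_{j+1}g^{j+1}\gamma/h=O(1/g)$ to $y_v$.
\item If $j<L$, every animal in $V_{j+1}$ is adjacent to $\eta_{j+2}g^{j+2}$ hubs. So $V_{j+1}$ contributes at most
\[
\frac{\rho_{j+1}g^{j+1}(1+\gamma)}{\eta_{j+2}g^{j+2}}=O(1/g).
\]
\item If $j\geq1$, each of the $g^j$ neighbors $u$ of $v$ in $V_{j-1}$ is adjacent to $\eta_jg^j$ hubs, and satisfies $1+\deg u\leq(\eta_j+\rho_j)g^j+2g^{j-1}$. So the contribution of $V_{j-1}$ lies between
\[
\frac{\gamma+z_{j-1}}{\eta_j+\rho_j+2/g}\qquad\text{and}\qquad\frac{\gamma+z_{j-1}}{\eta_j}.
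\]
\end{itemize}
For $j=0$, we obtain $\Delta_v=\tau+O(1/g)$, which is positive for $g$ large. For $j\geq1$, we obtain
\[
\tau-\frac{\gamma+z_{j-1}}{\eta_j}-O(1/g)\;\leq\;\Delta_v\;\leq\;\tau-\frac{\gamma+z_{j-1}}{\eta_j+\rho_j}+O(1/g).
\]
The inequalities in Eq.~\eqref{eq:signal} are strict, and there are finitely many chains, layers and abundances. Hence one large $g$ ensures, in all cases, that $\Delta_v>0$ if $z_j=1$ and $\Delta_v<0$ if $z_j=0$.

By induction on $j$, the game is dominance solvable, and layer $V_j$ plays $z_j$. All chains have $N$ animals, and the fraction of hubs tends to $0$ as $N$ grows. This gives the stated fraction of producers.

\paragraph{The modified game.}
Here the advantage of producing is
\[
\Delta_v=\tau-\gamma o_v-\sum_{u\sim v}\frac{\gamma+x_u}{2-x_u+d_u^v}.
\]
The denominators still lie between $1+d_u^v$ and $1+\deg u$. The term $-\gamma o_v$ is negative for hubs and is $O(1/g)$ for all other animals. The same elimination therefore applies. At equilibrium every producer is adjacent to a hub, so no food is lost.
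\end{proof}

It remains to design the chains. The {\em pattern} of a chain is the vector in $\{0,1\}^k$ formed by its last signal at $\gamma_1,\dots,\gamma_k$. The empty chain has pattern $(1,\dots,1)$. Put $\gamma_{k+1}=1+\gamma_1$, which exceeds $\gamma_k$. For $1\leq r\leq k$, say that a link has {\em type $r$} if
\[
\gamma_r<\tau\eta<\tau(\eta+\rho)<\gamma_{r+1}.
\]
Links of every type exist. Since $\gamma_{k+1}-\gamma_k=1-\ell$, a link of type $k$ can have any positive rational $\rho<(1-\ell)/\tau$.

\begin{claim}\label{claim:link}
Appending a link of type $r$ to a chain that is decisive at $\gamma_1,\dots,\gamma_k$ keeps it decisive. It flips the first $r$ coordinates of the pattern, and sets the others to $0$.
\end{claim}
\begin{proof}
Let $z$ be the last signal at $\gamma_i$. If $z=0$ and $i\leq r$, then $\gamma_i+z<\tau\eta$, so the new signal is $1$. If $z=1$ or $i>r$, then $\gamma_i+z\geq\gamma_{r+1}>\tau(\eta+\rho)$, so the new signal is $0$.
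\end{proof}

\begin{claim}\label{claim:pattern}
Every $e\in\{0,1\}^k$ is the pattern of a chain that is decisive at $\gamma_1,\dots,\gamma_k$.
\end{claim}
\begin{proof}
We use induction on the number of {\em changes} in $e$, that is, of indices $i$ with $e_i\neq e_{i+1}$. A link of type $k$ complements the pattern, so both constant patterns occur. Otherwise, let $r$ be the last change of $e$. Complementing if necessary, we may assume that $e_r=1$ and $e_i=0$ for $i>r$. Define $e'_i=1-e_i$ for $i\leq r$, and $e'_i=0$ for $i>r$. Then $e'$ has one change fewer than $e$, and a link of type $r$ turns $e'$ into $e$.
\end{proof}

\begin{lemma}\label{lem:amplify}
For every $e\in\{0,1\}^k$ and $\epsilon>0$, there is a chain, decisive at $\gamma_1,\dots,\gamma_k$, whose value at each $\gamma_i$ is within $\epsilon$ of $\xi+(1-2\xi)e_i$.
\end{lemma}
\begin{proof}
By assumption, $(1-\ell)/\tau>1$. Choose a rational $\rho\in(1,(1-\ell)/\tau)$ so close to the right endpoint that $1/(1+\rho)$ is within $\epsilon/2$ of $\xi$. Take a chain with pattern $e$, given by Claim~\ref{claim:pattern}, and append $2J$ links of type $k$ with this $\rho$.

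The new signals at $\gamma_i$ form $J$ consecutive pairs $(1-e_i,e_i)$, and the two weights in each pair are in the ratio $1:\rho$. Since $\rho>1$, the new weights make up a fraction of the total that tends to $1$ as $J$ grows. The value at $\gamma_i$ therefore tends to $\rho/(1+\rho)$ if $e_i=1$, and to $1/(1+\rho)$ if $e_i=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chains}]
Write $t_i=\xi+(1-2\xi)\lambda_i$ with $\lambda_i\in[0,1]$, and fix an integer $r>3/\epsilon$. For each $q\in\{1,\dots,r\}$, apply Lemma~\ref{lem:amplify} with accuracy $\epsilon/3$ to the vector $e$ in which $e_i=1$ if and only if $q\leq r\lambda_i$. The mean value of the $r$ resulting chains at $\gamma_i$ is within $\epsilon/3$ of $\xi+(1-2\xi)\lfloor r\lambda_i\rfloor/r$, which is less than $\epsilon/3$ away from $t_i$. Now apply Lemma~\ref{lem:realize} with accuracy $\epsilon/3$. Since no food is lost, $\pi_\star(\gamma_i)$ equals $\gamma_i$ plus the fraction of producers, and the theorem follows.
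\end{proof}

\section{An upper bound for all networks}

\begin{theorem}\label{thm:upper}
Consider any network with $n$ animals, and let $0\leq\gamma\leq\gamma'$. Let $W$ and $W'$ be the total expected payoffs of arbitrary equilibria at $\gamma$ and at $\gamma'$. Then $W/W'\leq\min\{n,1/s\}$. Moreover, if $0<s<1$, then
\[
\frac{W}{W'}\leq\frac{1-s}{s}+\min\{1,5\sqrt s\}.
\]
\end{theorem}

This gives the upper bound in Eq.~\eqref{eq:main}. For $s<1/2$, the lower bound follows from Corollary~\ref{cor:small} with $k=2$, $t_1=1-s$ and $t_2=s$. For $s\geq1/2$ it is immediate, because $(1-s)/s\leq1$ and a single animal gives ratios arbitrarily close to $1$.

\subsection{Proof of Theorem~\ref{thm:upper}}

We have $W\leq n(1+\gamma)$, and Lemma~\ref{lem:conditions}(d) gives $W'\geq n(1+\gamma')\pa{s+\frac{1-s}{n}}$. Since $s+\frac{1-s}{n}\geq\max\{s,1/n\}$, the first bound follows.

From now on, assume that $s>0$. The idea is that each animal that gives up producing must receive at least $\tau$ units of scrounged food, which limits the number of such animals to $W'/\tau$. We then show that when this limit is nearly reached and $s$ is small, little food is found in both equilibria by the same animal.

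Let $p$ and $p'$ be the two equilibria. Primed quantities refer to $p'$ and $\gamma'$, so that $W=\sum_uf_u$ and $W'=\sum_uf'_u$. Define
\[
\alpha_v=\max\{p'_v-p_v,0\},\qquad\beta_v=\max\{p_v-p'_v,0\},\qquad\kappa_v=1-\max\{p_v,p'_v\}.
\]
For pure profiles, these indicate the animals that start producing, stop producing, and never produce. We have $1-p_v=\alpha_v+\kappa_v$ and $1-p'_v=\beta_v+\kappa_v$. A hat denotes a sum over neighbors, as in $\hat\alpha_u=\sum_{v\sim u}\alpha_v$. Then
\begin{equation}\label{eq:w}
\frac1{w_u}=2+\hat\alpha_u+\hat\kappa_u,\qquad\frac1{w'_u}=2+\hat\beta_u+\hat\kappa_u .
\end{equation}
Finally, let $m_u=\min\{f_u,f'_u\}$, and
\[
M=\sum_um_u,\qquad D=\sum_v\beta_v,\qquad Z=\sum_uf'_uw'_u(1+\hat\kappa_u)+\sum_v\beta_vw'_v .
\]
Clearly $M\leq W'$. Since $\gamma\leq\gamma'$, we have $f_u\leq m_u+\beta_u$, and hence
\begin{equation}\label{eq:split}
W\leq M+D .
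\end{equation}

\begin{claim}\label{claim:budget}
$\tau D+Z\leq W'$.
\end{claim}
\begin{proof}
If $\beta_v>0$, then $p'_v<1$. Multiplying Lemma~\ref{lem:conditions}(c) for $p'$ by $\beta_v$ and summing over $v$ gives
\[
\tau D+\sum_v\beta_vw'_v\leq\sum_uf'_u\sum_{v\sim u}\beta_v\sigma'_{uv}.
\]
By Lemma~\ref{lem:conditions}(a), and since $\beta_v=1-p'_v-\kappa_v$,
\[
\sum_{v\sim u}\beta_v\sigma'_{uv}=1-\bbE'(o_u)-\sum_{v\sim u}\kappa_v\sigma'_{uv}\leq1-w'_u(1+\hat\kappa_u).
\]
Substituting this in the previous inequality proves the claim.
\end{proof}

\begin{claim}\label{claim:first}
$\sum_um_uw'_u/w_u\leq\tau W'+4Z$.
\end{claim}
\begin{proof}
If $\alpha_v>0$, then $p'_v>0$. Multiply the first inequality of Lemma~\ref{lem:conditions}(b) for $p'$ by $\alpha_v$, and sum over $v$. Since $\alpha_v\leq f'_v$, we get
\[
\sum_uf'_uw'_u\hat\alpha_u\leq\tau W'+2\sum_vf'_vw'_v .
\]
By Eq.~\eqref{eq:w} and $m_u\leq f'_u$,
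\[
\sum_um_u\frac{w'_u}{w_u}\leq\sum_uf'_uw'_u(2+\hat\alpha_u+\hat\kappa_u)\leq\tau W'+\sum_uf'_uw'_u(4+\hat\kappa_u)\leq\tau W'+4Z .\qedhere
\]
\end{proof}

\begin{claim}\label{claim:second}
$\sum_um_uw_u/w'_u\leq3W'+10Z$.
\end{claim}
\begin{proof}
Let $Q=\sum_uf_uw_u\hat\beta_u$. If $\beta_v>0$, then $p_v>0$. Multiplying the first inequality of Lemma~\ref{lem:conditions}(b) for $p$ by $\beta_v$ and summing gives
\[
Q\leq\tau D+2\sum_v\beta_vw_v .
\]
We bound the terms of the last sum in two cases. If $\hat\beta_v\geq4$, then $2\beta_vw_v\leq\frac12f_vw_v\hat\beta_v$, because $\beta_v\leq f_v$. If $\hat\beta_v<4$, then Eq.~\eqref{eq:w} gives $1/w'_v\leq1/w_v+4\leq3/w_v$, so $2\beta_vw_v\leq6\beta_vw'_v$. Hence $Q\leq\tau D+Q/2+6Z$. By Claim~\ref{claim:budget},
\[
Q\leq2\tau D+12Z\leq2W'+10Z .
\]
Finally, Eq.~\eqref{eq:w} gives $w_u/w'_u\leq1+w_u\hat\beta_u$. The sum in the claim is therefore at most $M+Q\leq3W'+10Z$.
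\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Eq.~\eqref{eq:split} and Claim~\ref{claim:budget},
\[
W\leq\frac{1-s}{s}\,W'+\pa{M-\frac Z\tau}.
\]
The last term is at most $W'$. It remains to bound it by $5\sqrt s\,W'$ when $s\leq1/25$. If $Z\geq\tau W'$, it is not positive. If $Z<\tau W'$, then the Cauchy--Schwarz inequality and Claims~\ref{claim:first} and~\ref{claim:second} give
\[
M^2\leq\pa{\sum_um_u\frac{w'_u}{w_u}}\pa{\sum_um_u\frac{w_u}{w'_u}}\leq5\tau(3+10\tau)\,(W')^2 .
\]
For $s\leq1/25$, we have $\tau\leq25s/24\leq1/24$, so $5\tau(3+10\tau)<25s$. Thus $M\leq5\sqrt s\,W'$, as required.
\end{proof}

\section{A Necessary Condition for a large loss}

\begin{theorem}\label{thm:third}
Consider any network, any $0\leq s<1$ and any $0\leq\gamma\leq\gamma'$. Let $p$ and $p'$ be equilibria at $\gamma$ and at $\gamma'$. Then there is an animal whose expected payoff under $p'$ is at least a third of its expected payoff under $p$.
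\end{theorem}
\begin{proof}
If $p_v=0$ for all $v$, then the total payoff under $p$ is $n\gamma$. This is at most the total payoff under $p'$, so some animal does not lose at all.

Otherwise, Lemma~\ref{lem:conditions}(b) shows that $\sum_{u\sim v}p_uw_u\leq\tau+2w_v$ whenever $p_v>0$. Multiplying by $p_v$ and summing over $v$, we obtain
\[
\sum_up_uw_u\pa{\deg u-\bbE(d_u)}\leq\sum_up_u(\tau+2w_u).
\]
So there is an animal $u$ with $p_u>0$ and $\deg u-\bbE(d_u)\leq\tau/w_u+2$. Since $2+\bbE(d_u)=1/w_u$ and $w_u\leq1/2$, this gives
\[
1+\deg u\leq1+\frac{1+\tau}{w_u}\leq\frac{3+2\tau}{2w_u}.
\]
By Lemma~\ref{lem:conditions}(d), the expected payoff of $u$ under $p'$ is at least
\[
(1-s)(1+\gamma)\pa{\tau+\frac{2w_u}{3+2\tau}}.
\]
By Lemma~\ref{lem:conditions}(b), its expected payoff under $p$ is at most $(1-s)(1+\gamma)(\tau+2w_u)$. The theorem follows, because
\[
3\pa{\tau+\frac{2w_u}{3+2\tau}}-(\tau+2w_u)=2\tau-\frac{4\tau w_u}{3+2\tau}\geq0 .\qedhere
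\]
\end{proof}

\end{document}
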